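# Ex-post Stable and Robustly Efficient Payoff Allocation for Renewable Energy Aggregation: Which Mechanisms and Which Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an aggregation of renewable power producers (RPPs), the payoff allocation mechanism (PAM) determines both whether the members stay and whether they commit efficiently. We study budget-balanced PAMs whose charges depend only on realized deviations, at bounded unit prices, when the RPPs share a smooth, positive forecast density. A PAM is *robustly efficient* if it has an efficient Nash equilibrium for every forecast in some open set, however small. In the two-price market, we prove that the single-price PAM of Khazaei and Zhao is, up to null sets, the only anonymous, ex-post stable and robustly efficient PAM. We then classify markets with polyhedral, positively homogeneous imbalance costs and sufficiently many RPPs per bus. A stable and robustly efficient PAM, anonymous or not, exists if and only if the market splits into isolated two-price zones. On networks whose lines have fees or losses, under a strict no-arbitrage condition, any line worth using rules out such a PAM for every number of RPPs. Allowing virtual commitments at all buses removes the obstruction: nodal pricing is then stable, and all its interior pure equilibria are efficient.

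## I. Introduction

Wind and solar producers sell power a day before they know their output, and they pay for the resulting imbalances. Pooling lets surpluses offset shortfalls. A pool lasts only if its payoff is divided so that no group of members prefers to leave.

Khazaei and Zhao [1] gave a payoff allocation mechanism (PAM) with this property for *every realization* of generation. It settles all deviations at the one real-time price that the aggregator faces. They also showed that ex-post individual rationality forces the aggregator to sell exactly the sum of its members' commitments. The aggregator therefore cannot correct those commitments, and the PAM alone must make them efficient. They later proved that their PAM does so under a condition on the forecast, and left networks for future work [2].

Two questions remain. Which other PAMs reconcile stability with efficiency? In which markets can the two be reconciled at all?

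In this paper, we address both questions for budget-balanced PAMs that depend only on deviations and have bounded unit prices. We ask only for *one* efficient equilibrium for each forecast in *some* open set of smooth, positive densities. The PAM may be designed for that set, so the aggregator may know the forecast to any precision short of exactly. The results are as follows.

- **The mechanism.** In the market of [1], with any number of renewable power producers (RPPs), the PAM of [1] is the only anonymous stable PAM that meets this requirement, up to null sets. No continuous, anonymous, individually rational PAM meets it.
- **The market.** Among polyhedral, positively homogeneous markets with enough RPPs per bus, a stable PAM meets it exactly when the market is a disjoint union of two-price zones. We also prove impossibility theorems, for any number of RPPs, for fees or losses under strict no-arbitrage, for congestion, and (for anonymous PAMs) for price impact.
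- **A remedy.** If each RPP may commit at every bus, nodal pricing with equal rebates makes every interior pure equilibrium efficient.

Section II reviews related work. Section III sets up the model and reduces robust efficiency to a linear differential identity. Section IV proves the uniqueness theorem. Section V treats general markets, approximate efficiency and the remedy. Section VI is a case study with normal forecasts, and Section VII concludes.

## II. Related Work on Payoff Allocation to Achieve Efficiency

The contract game among RPPs is introduced in [3]. Existence of pure equilibria under particular PAMs is shown in [3]–[5]. An allocation like that of [1] is obtained from cost-causation principles in [6]. It is compared with the Shapley value, the nucleolus and other rules in [7], without strategic commitments.

The closest results are [2] and, for shared storage, [8]. They prove that the pure equilibrium of the single-price rule is efficient, and give conditions for its existence. The efficiency of that rule in Section IV-A is their result, and Theorem 7 extends their calculation. To our knowledge, the converse statements, Theorems 2–6, are new.

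On networks, the realized game is a transshipment game, and dual prices give a core allocation [9], [10]. That allocation need not induce first-best orders [10]–[12]. The first-best rule of [10] uses side payments computed from the optimal orders, and hence from the distribution. Theorem 4 shows that, under its assumptions, no core allocation based on deviations alone can replace that rule.

Several ideas come from elsewhere. Budget balance obstructs efficiency in teams [13], and transversality shows that equilibria of generic smooth games are inefficient [14]. We perturb only the forecast, so exceptions survive, and our task is to find them. Turning first-order conditions that hold for many distributions into a pointwise identity is known as Osband's principle [15]. The cost-sharing rules that guarantee *existence* of pure equilibria in a different, discrete model are characterized in [16].

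## III. Problem Formulation

### A. RPPs in a Two-Settlement Market

Let $\mathcal N$ be a set of $N\ge2$ RPPs. RPP $i$ commits $c_i$ a day ahead, generates $x_i$, and has deviation $d_i=x_i-c_i$. For $\mathcal T\subseteq\mathcal N$, let $d_{\mathcal T}=\sum_{i\in\mathcal T}d_i$. Let $d^{\mathcal T}$ be the vector $d$ with the entries outside $\mathcal T$ set to zero.

In [1], the day-ahead price is $p^f$, and the real-time selling and buying prices are $p^{r,s}$ and $p^{r,b}$. We assume that $a=p^f-p^{r,s}$ and $b=p^{r,b}-p^f$ are positive. The aggregator earns $p^f\sum_i x_i-\rho(d_{\mathcal N})$, where
$$\rho(t)=a\max(t,0)+b\max(-t,0).\tag{1}$$
We call any function of this form, with $a,b>0$, a *two-price function*.

More generally, a *market* is a convex Lipschitz imbalance cost $C:\mathbb R^N\to[0,\infty)$ with $C(0)=0$ and $C(te_i)>0$ for all $i$ and $t\ne0$. The market $C(d)=\rho(d_{\mathcal N})$ is the *two-price market*.

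A *forecast* is a joint density $f$ of the generation vector $X$, known to the RPPs. Let $\mathcal F$ be the set of strictly positive densities in the Schwartz class, with the Schwartz topology. It contains all nondegenerate normal densities. Every total-variation ball in $\mathcal F$ contains an open set.

### B. Payoff Allocation and the Contract Game

RPP $i$ receives the day-ahead value of its generation less a charge $\varphi_i(d)$. A *PAM* is a Borel map $\varphi:\mathbb R^N\to\mathbb R^N$ with the first two properties below. The other three are assumed only where stated.

1. *Budget balance:* $\sum_i\varphi_i(d)=C(d)$.
2. *No-exploitation, with bounded unit prices:* $|\varphi_i(d)|\le L|d_i|$ for some constant $L$.
3. *Individual rationality:* $\varphi_i(d)\le C(d_ie_i)$.
4. *Stability (ex-post in the core):* $\sum_{i\in\mathcal T}\varphi_i(d)\le C(d^{\mathcal T})$ for all $\mathcal T$.
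5. *Anonymity:* $\varphi(\sigma d)=\sigma\varphi(d)$ for every coordinate permutation $\sigma$ that leaves $C$ unchanged.

Anonymity strengthens the fairness property of [1]. No continuity is assumed. Budget balance, with stability for $\mathcal N\setminus\{i\}$ and $\{i\}$, gives
$$m_i(d):=C(d)-C(d-d_ie_i)\le\varphi_i(d)\le C(d_ie_i).\tag{2}$$
Thus stable rules satisfy property 2 automatically, with $L$ the Lipschitz constant of $C$.

In the *contract game*, RPP $i$ chooses $c_i$ in a compact interval of positive length, such as zero to its capacity. It minimizes $J_i(c)=\mathbb E\varphi_i(X-c)$. Let $B$ be the product of these intervals, and let $J(c)=\mathbb E C(X-c)$. A Nash equilibrium, pure or mixed, is *efficient* if its expected total cost is $\inf_{\mathbb R^N}J$.

**Definition.** A PAM is *robustly efficient* if it has an efficient equilibrium for every forecast in some nonempty open subset of $\mathcal F$.

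Let $G_i=\partial_i\varphi_i$, as a tempered distribution, and let $f_c=f(c+\cdot)$. The functions $J_i$ and $J$ are smooth, and they depend continuously on $f$ in $C^2(B)$. Moreover,
$$\partial_iJ_i(c)=-\langle G_i,f_c\rangle,\qquad \partial_jJ(c)=-\langle\partial_jC,f_c\rangle.\tag{3}$$

### C. The Necessity of a Linear Identity

Our main tool is to test a PAM against exponential deviations. Throughout, $\xi_1,\dots,\xi_N$ are independent exponential variables of mean one, and $\theta\xi=(\theta_i\xi_i)_i$.

**Lemma 1.** *Let $r$ be Borel with $|r_i(d)|\le L|d_i|$. Suppose that $\sum_i\lambda_i\partial_ir_i=H$ for a bounded function $H$. If $\theta$ has no zero entry, then*
$$\sum_i\frac{\lambda_i}{\theta_i}\,\mathbb E\,r_i(\theta\xi)=\mathbb E H(\theta\xi).\tag{4}$$

*Proof.* The density $g$ of $\theta\xi$ satisfies $\partial_ig=-g/\theta_i$ inside its orthant. Let $\chi$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Test the identity against the Schwartz function $g(d)\prod_j\chi(d_j/(\varepsilon\theta_j))$.

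The derivative of the $i$th cutoff is $O(1/\varepsilon)$. It is supported on a set of probability $O(\varepsilon)$, on which $r_i=O(\varepsilon)$. Its contribution therefore vanishes as $\varepsilon\to0$, and the remaining terms converge to (4). ∎

**Lemma 2.** *Let $\varphi$ be a PAM with $\sum_i\lambda_iG_i=H$ bounded. Let $\lambda^\varepsilon$ be $\lambda$ with its zero entries replaced by $\varepsilon>0$. Then, uniformly in $t>0$,*
$$\mathbb E H(t\lambda^\varepsilon\xi)=t^{-1}\,\mathbb E C(t\lambda\xi)+O(\varepsilon).\tag{5}$$
*In particular, $\mathbb E C(\lambda\xi)\le\operatorname{ess\,sup}H$. The distributions $G_1,\dots,G_N$ of any PAM are linearly independent.*

*Proof.* By Lemma 1, the left side of (5) is $t^{-1}\sum_{i:\lambda_i\ne0}\mathbb E\varphi_i(t\lambda^\varepsilon\xi)$. Including the other indices changes this by $O(\varepsilon)$, by property 2. Budget balance and the Lipschitz property of $C$ give (5).

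If $H=0$, then $C(\lambda\xi)=0$ almost surely. By continuity, $C(\lambda_ie_i)=0$ for each $i$, so $\lambda=0$. ∎

**Theorem 1.** *Let $\varphi$ be a PAM in any market.*

*(a) Suppose that there is a constant matrix $\Lambda$ with*
$$\partial_jC=\sum_i\Lambda_{ji}G_i\quad\text{for all }j.\tag{6}$$
*Then, for every forecast, every pure equilibrium in the interior of $B$ is efficient.*

*(b) Otherwise, the forecasts that admit an efficient equilibrium form a closed, nowhere dense subset of $\mathcal F$.*

*Hence every robustly efficient PAM satisfies (6).*

*Proof.* Since $J$ is convex, $c$ is efficient if and only if $\nabla J(c)=0$. Part (a) follows from (3).

For (b), we first note that efficient equilibria are pure. If $c\ne c'$ differ only in coordinate $i$, the midpoint inequality for $C(x-\cdot)$ is strict for $x$ near $(c+c')/2$. As $f>0$, the function $J$ is strictly convex in $c_i$. So at most one $c_i$ is efficient for each $c_{-i}$. By Fubini's theorem, a product measure carried by efficient profiles is a point mass. Closedness now follows from continuity and the compactness of $B$.

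Choose $G_0=\partial_jC$ outside the span of the $G_i$. By Lemma 2, $G_0,\dots,G_N$ are linearly independent. For each $c$, the map $\eta\mapsto(\langle G_i,\eta_c\rangle)_{i=0}^N$ therefore sends $C_c^\infty(\mathbb R^N)$ onto $\mathbb R^{N+1}$. By continuity and compactness, there are $\eta^1,\dots,\eta^M\in C_c^\infty$ whose images span $\mathbb R^{N+1}$ for every $c\in B$.

Given $f\in\mathcal F$, put $f^s=f+\sum_ms_m\eta^m$. Fix a relatively open face $F$ of $B$, with free coordinates $S$. An efficient equilibrium $c\in F$ for $f^s$ satisfies
$$\langle G_i,f^s_c\rangle=0,\qquad i\in S\cup\{0\}.$$
These $|S|+1$ equations have full rank in $s$. Their solutions $(c,s)\in F\times\mathbb R^M$ form a smooth manifold of dimension $M-1$, whose projection to $\mathbb R^M$ is null.

There are finitely many faces, so some arbitrarily small $s$ avoid all these projections. For such $s$, the normalization of $f^s$ is a forecast close to $f$ with no efficient equilibrium. ∎

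## IV. The Efficient Payoff Allocation Mechanism in the Core

This section concerns the two-price market.

### A. The Single-Price PAM

In our notation, the PAM of [1] is
$$\varphi_i^*(d)=\rho'(d_{\mathcal N})\,d_i,\tag{7}$$
where $\rho'(0)$ is any fixed number in $[-b,a]$. It is anonymous and stable [1]. Since $t\rho''(t)=0$ as a distribution,
$$\sum_i\partial_i\varphi_i^*=N\rho'(d_{\mathcal N}).\tag{8}$$
Thus (6) holds. To obtain robust efficiency, we need equilibria that survive perturbation.

**Lemma 3.** *Let $c^0$ be an interior equilibrium for $f^0$. Suppose that each $c_i^0$ is the unique best response, with positive definite Hessian, and that the Jacobian of $(\nabla_{c_i}J_i)_i$ at $c^0$ is nonsingular. Then every forecast near $f^0$ has an interior pure equilibrium.*

*Proof.* A nondegenerate zero of $(\nabla_{c_i}J_i)_i$ persists under $C^1$-small perturbations. Each perturbed cost remains strictly convex in $c_i$ on a fixed ball around $c_i^0$. By uniform convergence, its minimum over the compact strategy set remains in that ball. The perturbed zero is therefore an equilibrium. ∎

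Let $X$ be normal with mean $\mu$. Put $s^2=\operatorname{Var}X_{\mathcal N}$, $\beta_i=\operatorname{Cov}(X_i,X_{\mathcal N})/s^2$, $y=\mu-c$ and $Y=\sum_iy_i$. With $\Phi$ the standard normal distribution function, let
$$q(Y)=\mathbb E\rho'(d_{\mathcal N})=(a+b)\Phi(Y/s)-b,$$
and let $Y^*$ be its zero. Gaussian integration by parts gives $J_i=y_iq(Y)+\beta_is^2q'(Y)$. Hence
$$\partial J_i/\partial y_i=q(Y)+q'(Y)(y_i-\beta_iY).\tag{9}$$

Take all $\beta_i=1/N$, and choose $\mu$ so that $y_i=Y^*/N$ corresponds to an interior profile. After a unilateral change $\delta$ in $y_i$, (9) has the sign of $\delta$. The Jacobian is $q'(Y^*)\big(I+(1-1/N)\mathbf 1\mathbf 1^{\mathsf T}\big)$, which is positive definite. By Lemma 3 and Theorem 1(a), $\varphi^*$ is robustly efficient.

### B. Uniqueness of the Single-Price PAM

For a PAM $\varphi$, write $h=\varphi-\varphi^*$, so that $\sum_ih_i=0$. There are two cases.

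- *RPP $i$ adds to the total deviation: $d_id_{\mathcal N}>0$.* Then $\varphi_i^*=\rho(d_i)$, and individual rationality gives $h_i\le0$.
- *RPP $i$ offsets it: $d_id_{\mathcal N}<0$.* Then $\varphi_i^*=m_i$, and stability gives $h_i\ge0$ by (2).

Every stable PAM therefore satisfies
$$h_i\,d_i\,d_{\mathcal N}\le0.\tag{10}$$
On each hyperplane $d_{\mathcal N}=t>0$, the field $h$ is tangent and points inward. We show that efficiency makes it divergence-free, and that such a field vanishes.

**Theorem 2.** *In the two-price market, let $\varphi$ be anonymous and robustly efficient.*

*(a) If $\varphi$ is individually rational, then $\varphi_i(d)=\rho(d_i)$ for almost every $d$ with $d_id_{\mathcal N}>0$. The whole gain from aggregation thus goes to the RPPs that offset the total deviation.*

*(b) If $\varphi$ is stable, then $\varphi=\varphi^*$ almost everywhere.*

*Proof.* By Theorem 1, $\rho'(d_{\mathcal N})=\sum_i\lambda_iG_i$. By anonymity, this also holds with the $\lambda_i$ permuted, so they are equal by Lemma 2. On the positive orthant, individual rationality and budget balance force $\varphi_i=ad_i$. Hence $\lambda_i=1/N$, and (8) gives $\operatorname{div}h=0$.

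Let $\omega$ be smooth and zero on $(-\infty,0]$, with $\omega'>0$ on $(0,\infty)$ and $\omega'=1$ on $[1,\infty)$. For nonnegative $\eta\in C_c^\infty(0,\infty)$, set
$$\chi(d)=\eta(d_{\mathcal N})\exp\Big(-\sum_i\omega(d_i)\Big).$$
On its support, $\sum_i\max(d_i,0)\ge\|d\|_1/2$, so $\chi$ is a Schwartz function. In $h\cdot\nabla\chi$, the term containing $\eta'$ is multiplied by $\sum_ih_i=0$. Therefore
$$0=\langle\operatorname{div}h,\chi\rangle=\int\chi(d)\sum_i\omega'(d_i)h_i(d)\,\mathrm dd.$$
Every summand is nonpositive. So $h_i=0$ almost everywhere on $\{d_i>0,\ d_{\mathcal N}>0\}$. The test function $\chi(-d)$ gives the same on $\{d_i<0,\ d_{\mathcal N}<0\}$. This proves (a).

Under stability, the remaining $h_i$ are nonnegative and sum to zero. This proves (b). ∎

**Corollary 1.** *In the two-price market:*

*(a) No continuous, anonymous, individually rational PAM is robustly efficient. This includes the Shapley value and the nucleolus.*

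*(b) No anonymous stable PAM has an efficient equilibrium for every forecast.*

*Proof.* (a) Take $d\ne0$ with $d_{\mathcal N}=0$, and approach it from both sides. Continuity and Theorem 2(a) give $\varphi_i(d)=\rho(d_i)$ for all $i$. This violates budget balance.

(b) By Theorem 2, it suffices to consider $\varphi^*$, for which pure equilibria can fail to exist [2], [8]. Explicitly, take a normal forecast with $\beta_1>2$ and with $y=\beta Y^*$ interior. An efficient equilibrium has $Y=Y^*$, and then $y=\beta Y^*$ by (9). There the second derivative of $J_1$ is $(2-\beta_1)q'(Y^*)<0$. ∎

Anonymity cannot simply be dropped. For $N=2$, the PAM $\varphi_1=\rho(d_1)$, $\varphi_2=\rho(d_1+d_2)-\rho(d_1)$ is stable and robustly efficient.

## V. Markets That Admit an Efficient Payoff Allocation

### A. Linear Markets

Let there be $K$ buses, each hosting at least one RPP. RPP $i$ is at bus $k(i)$, and $D(d)\in\mathbb R^K$ lists the total deviation at each bus. A market is *linear* if $C(d)=V(D(d))$, where
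$$V(D)=\max_{\pi\in\Pi}\pi\cdot D\tag{11}$$
for a polytope $\Pi$. By duality, this is the form of the cost when imbalances are cleared by a linear program with right-hand side $D$. Each $\rho_k(t):=V(te_k)$ is a two-price function.

A linear market is *zonal* if $V(D)=\sum_z\psi_z(w_z\cdot D)$, where the $\psi_z$ are two-price functions and the vectors $w_z$ have disjoint supports. Up to a rescaling at each bus, it consists of isolated copies of the market of [1].

**Theorem 3.** *For every linear market there is a number $n_0$, depending only on $\Pi$, with the following property. If each bus hosts at least $n_0$ RPPs, then a stable and robustly efficient PAM exists if and only if the market is zonal.*

*Proof.* In a zonal market, apply (7) in each zone to the rescaled deviations $w_{z,k(i)}d_i$. This PAM is stable and satisfies (6). When the rescaled outputs are independent normals of equal variance, the game splits into games of Section IV-A. Lemma 3 then gives robust efficiency, for any number of RPPs.

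Conversely, let $\varphi$ be stable and robustly efficient. By Theorem 1, there are vectors $\Lambda_i\in\mathbb R^K$ with
$$\nabla V(D(d))=\sum_i\Lambda_iG_i.\tag{12}$$
For $u\in\mathbb R^K$, put $\theta(u)=(\Lambda_i\cdot u)_i$. Since $u\cdot\nabla V\le V(u)$, Lemma 2 gives
$$\mathbb E\,V\big(D(\theta(u)\xi)\big)\le V(u).\tag{13}$$

*Step 1: Every vertex $v$ of $\Pi$ satisfies*
$$v=\sum_iv_{k(i)}\Lambda_i.\tag{14}$$

Choose $D^v$ in the interior of the cone on which $V(D)=v\cdot D$. Choose $n_0\ge2$ so that $D^v-(D^v_k/n)e_k$ stays in that interior for all $v$, $k$ and $n\ge n_0$.

Divide each $D^v_k$ equally among the RPPs at bus $k$. Near the resulting profile, $m_i=v_{k(i)}d_i$ and $\sum_im_i=C$. By (2) and budget balance, $\varphi_i=v_{k(i)}d_i$ there. Restricting (12) to this neighborhood gives (14).

*Step 2: $V$ is a sum of two-price functions.*

Let $V$ be differentiable at $u$, so that $v=\nabla V(u)$ is a vertex. By (14),
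$$\mathbb E\big[v\cdot D(\theta(u)\xi)\big]=v\cdot u=V(u).$$
Now $V(D)\ge v\cdot D$ for all $D$, so (13) forces equality at $D=D(\theta(u)\xi)$ almost surely. By continuity, equality holds for every $\xi\ge0$. Taking $\xi=e_i$, and then summing over $i$, yields
$$\rho_{k(i)}(\Lambda_i\cdot u)=\partial_{k(i)}V(u)\,(\Lambda_i\cdot u),\qquad V(u)=\sum_i\rho_{k(i)}(\Lambda_i\cdot u).\tag{15}$$
The second equation extends to all $u$ by continuity.

Call RPP $i$ *active* if $\Lambda_i\ne0$. Group the active RPPs into classes with parallel $\Lambda_i$. Then $V(u)=\sum_z\psi_z(w_z\cdot u)$, with one two-price function per class and pairwise nonparallel $w_z$.

The derivative $\partial_kV$ jumps across the hyperplane $w_z^\perp$ exactly when $w_{z,k}\ne0$. For $i$ in class $z$, (15) gives $\partial_{k(i)}V(u)=\rho'_{k(i)}(\Lambda_i\cdot u)$ almost everywhere. This jumps across $w_z^\perp$ and nowhere else. So bus $k(i)$ lies in the support of $w_z$ and of no other $w_{z'}$. The next step therefore completes the proof.

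*Step 3: Every bus hosts an active RPP.*

Suppose that bus $l$ does not. As $V(e_l)>0$, some class $z$ has $w_{z,l}\ne0$. Let $S$ be the set of RPPs in that class, fix $i\in S$, and put $k=k(i)$.

Rescaling the deviations at a bus by a nonzero factor preserves stability, the form of (12), and the classes. We may thus assume that all nonzero entries of $w_z$ equal one. Write $\Lambda_j=\lambda_jw_z$ for $j\in S$. For these $j$,
$$\partial_jm_j=\partial_jC=\psi_z'(w_z\cdot D).$$
Comparing signs in (15) gives $\lambda_j>0$. Coordinate $k$ of (14) gives $\sum_{j\in S}\lambda_j=1$. Coordinate $k$ of (12) then reads
$$\sum_{j\in S}\lambda_j\,\partial_j(\varphi_j-m_j)=0.$$
Each $\varphi_j-m_j$ is nonnegative. Apply Lemma 1 with $\theta_j>0$ on $S$ and arbitrary signs elsewhere. It follows that $\varphi_i=m_i$ almost everywhere on $\Omega=\{d:d_j>0\text{ for all }j\in S\}$.

We now find an open subset of $\Omega$ on which stability forbids this. Assign deviations as follows:

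- RPP $i$ has deviation $5$, and another RPP $i'$ at bus $k$ has deviation $3$.
- Two RPPs at bus $l$ each have deviation $-2$.
- For each other class $z'$, choose a bus hosting one of its members, and orient $w_{z'}$ to be positive there. Two RPPs at that bus have a very large positive deviation. Call them *large*.
- All remaining RPPs have very small positive deviations.

On the cone $Q=\{D:w_{z'}\cdot D\ge0\text{ for every class }z'\}$, the function $V$ is linear, say $V(D)=v\cdot D$. Put $h_j=\varphi_j-v_{k(j)}d_j$. Call $\mathcal T$ *tight* if both $D(d^{\mathcal T})$ and $D(d^{\mathcal N\setminus\mathcal T})$ lie in $Q$. Stability and budget balance give $\sum_{j\in\mathcal T}h_j=0$ for tight $\mathcal T$.

Let $W$ consist of $i'$ and one large RPP for each other class. Throughout a neighborhood of our profile, the following sets are tight:

- each singleton consisting of a large RPP;
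- $W$;
- $W\cup\{j\}$, for each $j\notin\{i,i'\}$ that is not large.

Indeed, the total of class $z$ splits as $0+4$, $3+1$ or $1+3$, up to small errors in the nonzero terms. In every other class, each side either has total exactly zero or contains a large RPP of that class.

Hence $h_j=0$ for all $j\ne i$, and so $h_i=0$. Thus $\varphi_i$ is close to $\psi_z(5)$, while $m_i$ is close to $\psi_z(4)-\psi_z(-1)<\psi_z(5)$. This is a contradiction. ∎

Some lower bound on the number of RPPs is needed. The market $|d_1|+|d_1+d_2|$ is not zonal. Yet $\varphi_1=2|d_1|$, $\varphi_2=|d_1+d_2|-|d_1|$ is stable and robustly efficient. For the following networks, no such bound is needed.

### B. Networks with Fees or Losses

Let bus $k$ have its own two-price market, with parameters $a_k$ and $b_k$. A directed line $(k,l)$ delivers a fraction $\eta_{kl}\in(0,1]$ of the power sent. Its cost per unit sent, including any day-ahead value lost, is $\tau_{kl}\ge0$. By linear programming duality, the least imbalance cost is (11) with
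$$\Pi=\{\pi:\ -b_k\le\pi_k\le a_k\ \text{for all buses},\ \ \pi_k-\eta_{kl}\pi_l\le\tau_{kl}\ \text{for all lines}\}.\tag{16}$$

We assume *strict no-arbitrage* on every line:
$$a_k-\eta_{kl}a_l<\tau_{kl},\qquad \eta_{kl}b_l-b_k\le\tau_{kl}.\tag{17}$$
That is, shipping a surplus merely to sell it elsewhere loses money, and buying elsewhere to cover a shortfall saves nothing. When all buses have the same positive prices, any positive fee or loss gives (17).

A line is *useful* if $\tau_{kl}<a_k+\eta_{kl}b_l$, so that it pays to send a surplus along it to a shortfall.

**Theorem 4.** *In the market (16)–(17), with any positive number of RPPs at each bus, a stable and robustly efficient PAM exists if and only if no line is useful.*

*Proof.* No line is useful exactly when $\Pi=\prod_k[-b_k,a_k]$. In that case the market is zonal, and the required PAM exists.

Conversely, such a PAM satisfies (12) and (13). Write $\Lambda_{ki}$ for coordinate $k$ of $\Lambda_i$, and $\mathbf a=(a_k)_k$. By (17), $\mathbf a\in\Pi$, and there is $\delta>0$ with $\mathbf a-\delta e_l\in\Pi$ for all $l$. Hence $V(D)\ge\mathbf a\cdot D$, with equality exactly when $D\ge0$.

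On the positive orthant, individual rationality and budget balance force $\varphi_i=a_{k(i)}d_i$. So
$$a_k=\sum_i\Lambda_{ki}a_{k(i)}.\tag{18}$$
Take $u=e_k$ in (13). With $D=D(\theta(e_k)\xi)$, we get $\mathbb EV(D)\le a_k=\mathbb E[\mathbf a\cdot D]$. Thus $D\ge0$ almost surely, which implies $\Lambda_{ki}\ge0$ for all $i$.

Fix a bus $l$. Let $d=\theta\xi$, where $\theta_i=-\varepsilon$ at bus $l$ and $\theta_i=1$ elsewhere.

- *If $k(i)\ne l$,* individual rationality gives $\mathbb E\varphi_i/\theta_i\le a_{k(i)}$.
- *If $k(i)=l$,* consider $V$ as a function of $D_l$ alone. It has subgradient $a_l-\delta$ at zero, so its slopes on the negative axis are at most $a_l-\delta$. Hence $\varphi_i\ge m_i\ge(a_l-\delta)d_i$, and $\mathbb E\varphi_i/\theta_i\le a_l-\delta$.

Lemma 1 and (18) now give
$$\mathbb E\,\partial_kV(D)\le a_k-\delta\sum_{i:k(i)=l}\Lambda_{ki}.$$

Let $k\ne l$. The gradient $\pi=\nabla V(D)$ satisfies $\pi\le\mathbf a$ and $\pi\cdot D\ge\mathbf a\cdot D$. Therefore $0\le(a_k-\pi_k)D_k\le(a_l+b_l)|D_l|$. By bounded convergence, $\mathbb E\,\partial_kV(D)\to a_k$ as $\varepsilon\to0$.

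It follows that $\Lambda_{ki}=0$ unless $k=k(i)$. By (18), $\sum_{i:k(i)=k}\Lambda_{ki}=1$. So (14) holds for every vertex, and Step 2 above applies. Equation (15) becomes $V(u)=\sum_k\rho_k(u_k)$, which means that $\Pi=\prod_k[-b_k,a_k]$. ∎

### C. Congestion and Price Impact

Two other departures from [1] leave small imbalances unaffected to first order. One is a lossless network with common prices and positive line limits. The other is a real-time price that worsens as the imbalance grows. The next theorem covers both, and does not need individual rationality.

**Theorem 5.** *Let $C(d)=\rho(d_{\mathcal N})+o(\|d\|)$ as $d\to0$. If a robustly efficient PAM exists, then $C$ depends only on $d_{\mathcal N}$. If that PAM is also anonymous, then $C(d)=\rho(d_{\mathcal N})$ for all $d$.*

*Proof.* Fix $j,j'$. By (6), $H=\partial_jC-\partial_{j'}C$ equals $\sum_i\lambda_iG_i$ for some $\lambda$. Suppose that $\lambda\ne0$, and let $\varepsilon=t=1/n\to0$ in (5). The right side tends to $\mathbb E\rho(\sum_i\lambda_i\xi_i)>0$.

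The convex functions $C(td)/t$ converge to $\rho(d_{\mathcal N})$, which is almost surely differentiable at $\lambda\xi$. When finite convex functions converge pointwise, their subgradients at points tending to a differentiability point of the limit converge to its gradient [17, Thm. 24.5]. So $H(t\lambda^t\xi)\to0$ almost surely, and the left side of (5) tends to zero. This contradiction shows that $H=0$. Hence $C(d)=U(d_{\mathcal N})$ for a convex function $U$.

Under anonymity, Lemma 2 gives $U'(d_{\mathcal N})=\lambda\sum_iG_i$ for a scalar $\lambda$. Put $\Gamma_j=\xi_1+\dots+\xi_j$. Lemma 1 with $\theta=t\mathbf 1$ gives, for $t\neq0$,
$$\mathbb EU'(t\Gamma_N)=\frac{\lambda}{t}\,\mathbb EU(t\Gamma_N)=\lambda\sum_{j=1}^N\mathbb EU'(t\Gamma_j).$$
The last equality follows by telescoping the identity $\mathbb Eg(\xi_j)-g(0)=\mathbb Eg'(\xi_j)$.

Letting $t\downarrow0$ gives $\lambda=1/N$. Since $U'$ is monotone, $U'(t\Gamma_1)=U'(t\Gamma_N)$ almost surely for $t=\pm1$. So $U'$ is constant on each half-line, and $U=\rho$. ∎

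### D. Approximate Efficiency

The preceding results extend to a small positive tolerance. Mixed equilibria exist, because the strategy sets are compact and the costs are continuous [18]. Let $\ell(\varphi,f)$ be the least value of $\mathbb EJ-\inf J$ over all of them.

**Theorem 6.** *Fix a market, the box $B$, and a nonempty open set $\mathcal O\subseteq\mathcal F$.*

*(a) Let $\mathcal K$ be the class of stable PAMs, or of PAMs with a given bound $L$, or the anonymous members of either class. If no member of $\mathcal K$ is robustly efficient, then*
$$\inf_{\varphi\in\mathcal K}\ \sup_{f\in\mathcal O}\ \ell(\varphi,f)>0.$$

*(b) In the two-price market, let $\varphi^n$ be anonymous and stable, with $\ell(\varphi^n,f)\to0$ for each $f\in\mathcal O$. Then $\varphi^n\to\varphi^*$ in $L^1$ on bounded sets.*

*Proof.* Suppose that $\varphi^n\in\mathcal K$ and $\ell(\varphi^n,f)\to0$ on $\mathcal O$. The unit prices $\varphi_i^n/d_i$ are bounded in $L^\infty$, so a subsequence converges weak-*. The linear constraints defining $\mathcal K$ pass to the limit almost everywhere. Replacing the limit by $\varphi^1$ on a permutation-invariant null set gives a PAM $\varphi\in\mathcal K$.

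For each $f\in\mathcal O$, the costs $J_i^n$ converge pointwise and are uniformly Lipschitz. They therefore converge uniformly on $B$. A weak limit point of the best equilibria is then an efficient equilibrium for $\varphi$. So $\varphi$ is robustly efficient, which proves (a).

In case (b), every such limit is $\varphi^*$ by Theorem 2. By (10), the sign of $\varphi_i^n-\varphi_i^*$ is prescribed independently of $n$. Weak convergence therefore implies $L^1$ convergence on bounded sets. ∎

### E. Restoring Efficiency with Virtual Commitments

So far, an RPP commits only at its own bus. Now let $C(d)=V(D(d))$ be any market, linear or not, and let RPP $i$ submit a vector $c_i\in[-\bar c,\bar c]^K$. Its deviation is the vector $d_i=x_ie_{k(i)}-c_i$, and the total is $D=\sum_id_i$. With a measurable choice of nodal prices $\pi(D)\in\partial V(D)$, charge
$$\varphi_i=\pi(D)\cdot d_i-\tfrac1N\big(\pi(D)\cdot D-V(D)\big).\tag{19}$$
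The last term returns the pricing surplus in equal shares. It vanishes in linear markets, where (19) is the dual allocation of [9], [10].

**Theorem 7.** *The mechanism (19) is budget balanced and has the following properties.*

*(a) A coalition $\mathcal T$ with $t=|\mathcal T|/N>0$ pays at most $tV(d_{\mathcal T}/t)$. In linear markets this is stability. With line limits, it is stability when a departing coalition keeps the fraction $t$ of each line's capacity.*

*(b) For every forecast, every interior pure equilibrium is efficient.*

*(c) Suppose that $V(D)\to\infty$ as $\|D\|\to\infty$, and that each bus hosts at least $n_1=n_1(V,\bar c)$ RPPs. Then such an equilibrium exists on a nonempty open set of forecasts.*

*Proof.* Budget balance is immediate. Coalition $\mathcal T$ pays $t\,[V(D)+\pi(D)\cdot(d_{\mathcal T}/t-D)]$, so (a) is the subgradient inequality.

Let $Z=\sum_iX_ie_{k(i)}$ and $z=\sum_ic_i$, and write $J(z)=\mathbb EV(Z-z)$. Then
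$$J_i=J(z)/N+\nabla J(z)\cdot(c_i-z/N)+A_i(z),$$
where $A_i(z)=\mathbb E[\pi(Z-z)\cdot(X_ie_{k(i)}-Z/N)]$ is smooth and $\sum_iA_i=0$. Hence
$$\nabla_{c_i}J_i=\nabla J(z)+\nabla^2J(z)(c_i-z/N)+\nabla A_i(z).\tag{20}$$
These gradients sum to $N\nabla J(z)$, which proves (b).

For (c), let $Z$ be normal with identity covariance, and choose its mean so that $J$ is minimized at $0$. Realize each $Z_k$ as the sum of $n_k$ independent, identically distributed normal outputs, where $n_k$ is the number of RPPs at bus $k$. The growth condition prevents $V$ from being affine in any direction, so $\nabla^2J$ is positive definite everywhere.

We have $\mathbb E[X_i\mid Z]=Z_{k(i)}/n_{k(i)}$, and $\pi$ is bounded. So the first two derivatives of $A_i$ are uniformly $O(1/n_1)$. The vectors $c_i^0=-\nabla^2J(0)^{-1}\nabla A_i(0)$ are $O(1/n_1)$, sum to zero, and make (20) vanish.

After a unilateral change $\delta$, the cost of RPP $i$ is
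$$\big[J(\delta)/N+(1-1/N)\nabla J(\delta)\cdot\delta\big]+\big[\nabla J(\delta)\cdot c_i^0+A_i(\delta)\big].$$
For feasible $\delta$, the first bracket exceeds its value at zero by at least $\kappa\|\delta\|^2$, where $\kappa>0$ depends only on $V$ and $\bar c$. The second has zero gradient at zero and Hessian $O(1/n_1)$. For large $n_1$, therefore, $c_i^0$ is interior and is the unique best response, with positive definite Hessian.

Finally, take a vector in the kernel of the Jacobian of (20). Summing over $i$ shows that it leaves $z$ unchanged, and then (20) shows that it is zero. Lemma 3, whose proof applies equally to vector commitments, completes the argument. ∎

## VI. Case Study

### A. Setup

The simulations in [1] use normal forecasts. For independent, identically distributed normal outputs, the effect of departing from $\varphi^*$ can be computed exactly.

Consider the two-price market with outputs of mean $\mu$ and variance $\sigma^2$. Let $\varphi=\varphi^*+h$ be any stable PAM. Suppose that all RPPs commit the same amount $\mu-y$ in an interior pure equilibrium.

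### B. Results

Sum the first-order conditions and use (8). Since $\nabla f_c=-(d-y\mathbf 1)f_c/\sigma^2$ and $\sum_ih_i=0$, we obtain $N\,\mathbb E\rho'(d_{\mathcal N})=-\mathbb E[h\cdot d]/\sigma^2$. By (10),
$$(a+b)\Pr(d_{\mathcal N}>0)-b=\frac{1}{N\sigma^2}\,\mathbb E\Big[\operatorname{sgn}(d_{\mathcal N})\sum_i|h_id_i|\Big].\tag{21}$$
The equilibrium is efficient exactly when the left side is zero. Three consequences follow.

- Departures from $\varphi^*$ in surplus states push the aggregation to commit too little. Departures in shortfall states push it to commit too much.

- These effects cannot cancel over a range of day-ahead prices. Suppose that the payment beyond $p^fc_i$ does not depend on $p^f$, so that $h$ does not either. Suppose also that such an equilibrium exists and is efficient for all $p^f$ in an interval. Then $\mathbb E[h\cdot d]=0$ for an interval of values of $y$. Changing $y$ tilts the density by $e^{yd_{\mathcal N}/\sigma^2}$, so uniqueness of Laplace transforms gives $\mathbb E[h\cdot d\mid d_{\mathcal N}]=0$. By (10), $\varphi=\varphi^*$ almost everywhere. This version of uniqueness uses a single forecast and no anonymity.

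- For $N=2$, the Shapley value is stable, and its interior equilibrium solves $\Phi(y/\sigma)+\Phi(\sqrt2\,y/\sigma)=2b/(a+b)$. With $b=9a$, the aggregation falls short with probability about $6.2\%$, against the efficient $10\%$. Its expected imbalance cost is about $3\%$ above the optimum.

## VII. Conclusion

For deviation-based PAMs, robust efficiency imposes a linear differential identity that restricts both the mechanism and the market. In the two-price market, anonymity and stability leave only the PAM of Khazaei and Zhao. Among linear markets with enough RPPs per bus, stability leaves only isolated two-price zones. Virtual commitments at all buses remove the obstruction on networks.

The analysis assumes a commonly known forecast with full support. It does not cover charges that depend on commitments and generation separately, and the gap in Theorem 6 is not explicit. The size of that gap on a given network remains open.
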